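# Shaping Term Versus Cross Term: The Order of the Gap to Gaussian Capacity under Independent Demapping of Equiprobable Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap between the capacity of the additive white Gaussian noise channel and the rate of independent bitwise demapping is the sum of a shaping term and a cross term. We determine the order of their tradeoff at every fixed signal-to-noise ratio (SNR), over all $n$-dimensional constellations labeled by any number of independent equiprobable bits. If the cross term may not exceed $T_0\le cn$, where $c>0$ depends only on the SNR, then the least shaping term has order $\min\{n,\sqrt{n\log(n/T_0)}\}$. The least gap per dimension therefore has order $\sqrt{(\log n)/n}$. Unions of rotated hypercubes attain both orders. The converse rests on an inequality that is uniform in the dimension: such bits cannot be almost independent given the output while the input is almost as hard to estimate as a Gaussian input. The constants in the converse are not explicit.

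## I. Introduction

Suppose that the input $X$ of a complex-valued channel has independent amplitude $X_{||}$ and phase $X_\angle$. Following Goebel *et al.* [2], Xie, Wang and Yang [1] decomposed its mutual information with the output $Y$ as

$$I(X;Y)=I(X_{||};Y)+I(X_\angle;Y)+I(X_{||};X_\angle|Y).\tag{1}$$

The last summand, called the cross term, is lost when the two components are demapped separately. They observed that it is small for product amplitude phase shift keying (product-APSK) over the additive white Gaussian noise (AWGN) channel. Most of the shaping gain of these constellations therefore survives a simple demapper.

Bit-interleaved coded modulation (BICM) carries the separation down to the label bits $B_1,\dots,B_m$. Independent demapping achieves the rate $\sum_iI(B_i;Y)$ [3], [4], and for independent bits

$$I(X;Y)=\sum_iI(B_i;Y)+\sum_iI(B_i;B_1,\dots,B_{i-1}|Y).\tag{2}$$

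The cross term is now the total correlation of the bits given $Y$; see also [5]. For product-APSK it is the cross term of (1) plus the total correlations within the amplitude bits and within the phase bits.

This raises a question about all possible designs. How much of the shaping gain can be obtained while the cross term is kept small?

Optimal constellations and labelings for BICM have been studied at low signal-to-noise ratio (SNR) [6] and at high SNR [7]. Four-dimensional designs were compared numerically in [8], where good mutual information sometimes came with a large cross term. In high dimension a good block code can serve as the constellation, so the gap per dimension tends to zero. We know of no earlier converse that covers all constellations and labelings and gives the speed of this convergence.

Finite-blocklength converses [9], [10] do not answer the question, because the label need not be decodable. It may contain any number of weak bits. Indeed, over a binary symmetric channel the corresponding gap is zero in every dimension, since uncoded transmission attains it. A converse must therefore use a specific property of the Gaussian channel.

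In this paper we find the order of the tradeoff for independent equiprobable bits, at every fixed SNR and in every dimension. In particular, to bring independent demapping within a small $\epsilon$ of capacity per dimension, a constellation dimension of order $\epsilon^{-2}\log(1/\epsilon)$ is necessary and sufficient.

The closest earlier argument is that of Kochman, Ordentlich and Polyanskiy [11]. They proved an $\Omega(n^{-1/2})$ excess bit error rate for the binary symmetric channel with bandwidth expansion. We use their idea that a good scheme must also work at nearby noise levels. We combine it with the relation between mutual information and minimum mean-square error (MMSE) [12], whose application to good codes is surveyed in [13]. The main new ingredient is Theorem 3. Its proof uses random revealing of bits [14], sequential coupling [15], and theorems of Talagrand [16] and Cramér [17].

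Section II decomposes the gap and states the results. Section III proves the converse for arbitrary inputs, and Section IV analyzes rotated-hypercube inputs. Section V concludes. The Appendix proves Theorem 3.

Logarithms are natural. We write $D(\cdot\|\cdot)$ for relative entropy, $h_b$ for binary entropy, $\mathbf I$ for an identity matrix, and $j=\sqrt{-1}$. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm op}$. Subscripts $+$ and $-$ denote positive and negative parts, taken on the eigenvalues for a symmetric matrix. The positive constants $c$ and $K$, and those implied by $O(\cdot)$, depend only on the SNR and may change from line to line.

## II. Bitwise Decomposition of the Gap to Capacity

Fix an SNR $P>0$, and put

$$C=\tfrac12\log(1+P),\qquad \rho_\gamma=\frac{P}{1+\gamma P},\qquad \rho=\rho_1 .$$

An *input* of dimension $n$ is a vector $X=f(B)\in\mathbb R^n$ with $\mathbb E|X|^2\le nP$, where $B$ is uniform on $\{-1,1\}^m$. Both $m$ and $f$ are arbitrary, and $f$ need not be one-to-one. The output is

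$$Y=X+Z,\qquad Z\sim N(0,\mathbf I).$$

One complex channel use corresponds to $n=2$.

Let $R=\sum_iI(B_i;Y)$, and let $Q_y=\prod_iP_{B_i|Y=y}$ be the distribution delivered by an independent demapper. Then

$$nC-R=\underbrace{nC-I(B;Y)}_{\text{shaping term }S}+\underbrace{\mathbb E\,D(P_{B|Y}\|Q_Y)}_{\text{cross term }T}.\tag{3}$$

Both terms are nonnegative. Let $S_n(T_0)$ be the infimum of $S$ over all $n$-dimensional inputs with $T\le T_0$. Let $G_n$ be the infimum of $S+T$ over all $n$-dimensional inputs.

**Theorem 1.** *For every $P>0$ there are $c,K>0$ such that, for all $n\ge1$ and $0\le T_0\le cn$,*

$$c\min\Big\{n,\sqrt{n\log(n/T_0)}\Big\}\le S_n(T_0)\le K\min\Big\{n,\sqrt{n\log(n/T_0)}\Big\}.$$

*For $T_0=0$ the minimum is read as $n$.*

For the second result, let $p_0$ be the density of $\frac12N(\sqrt P,1)+\frac12N(-\sqrt P,1)$ and $q_0$ that of $N(0,1+P)$. Put $g=\log(p_0/q_0)$. Let $D_*>0$ and $V_*>0$ be the mean and variance of $g$ under $p_0$.

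**Theorem 2.** *For every $P>0$ there is $c>0$ such that*

$$c\sqrt{n\log n}\le G_n\le(1+o(1))\sqrt{V_*\,n\log n}.$$

*The lower bound holds for every $n$, and the upper bound holds as $n\to\infty$.*

## III. Arbitrary Inputs

### A. The Estimation Term

The linear estimator $\rho Y$ has mean-square error at most $n\rho$, which is the MMSE of a Gaussian input. Hence the *estimation term*

$$F=n\rho-\mathbb E\big|X-\mathbb E[X|Y]\big|^2$$

is nonnegative.

**Theorem 3.** *For every $P>0$ there is $\kappa>0$ such that every input, in every dimension $n$, satisfies*

$$T+F\ge\kappa n .$$

Neither term can be omitted. A hypercube has $T=0$, and a finely quantized Gaussian input has arbitrarily small $F/n$. Nor can $F$ be replaced by $S$, since good codes have $S+T=o(n)$.

The proof is in the Appendix. We will apply the theorem at slightly reduced SNRs, so we first show that a small cross term remains small there.

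### B. The Cross Term

We claim that there is $c\in(0,1/4]$ with the following property. If

$$T\le cn,\qquad 0\le1-\gamma\le c\min\Big\{1,\sqrt{n^{-1}\log(n/T)}\Big\},\tag{4}$$

then the input $\sqrt\gamma X$ has cross term at most $\kappa n/2$.

Let $\mathbb P$ be the original law of $(B,Y)$, and let $\mathbb P'$ be its law when $Y=X+Z/\sqrt\gamma$. Primes refer to $\mathbb P'$. The output density $p$, the means $\mu_i(y)=\mathbb E[B_i|Y=y]$, and the functions

$$\iota=\log\frac{P_{B|Y}(B|Y)}{P_B(B)},\qquad L_\epsilon=\sum_i\log\big(1+(1-\epsilon)B_i\mu_i(Y)\big)$$

are always those computed from $\mathbb P$.

Fix $\epsilon\in(0,1)$ and let $\mathcal B=\{\iota-L_0>\epsilon n\}$. Put $\psi(u)=u-1+e^{-u}\ge0$. Since $\mathbb E(\iota-L_0)=T$ and $\mathbb Ee^{L_0-\iota}=1$, we have $\mathbb E\psi(\iota-L_0)=T$. By convexity $\psi(\epsilon n)\ge n\psi(\epsilon)$, so $\mathbb P(\mathcal B)\le T/(n\psi(\epsilon))$.

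For $\gamma\ge3/4$,

$$\mathbb E\Big(\frac{d\mathbb P'}{d\mathbb P}\Big)^2=\Big(1+\frac{(1-\gamma)^2}{2\gamma-1}\Big)^{n/2}\le e^{n(1-\gamma)^2}.\tag{5}$$

The Cauchy–Schwarz inequality and (4) now give

$$\mathbb P'(\mathcal B)^2\le\sqrt c/\psi(\epsilon).\tag{6}$$

Next we bound the contribution of $\mathcal B$, uniformly in $m$. Let $\Lambda(y)=-\log p(y)-\frac n2\log2\pi\ge0$. Then $\iota\le\Lambda(Y)$. Superadditivity of relative entropy and Pinsker's inequality give

$$\tfrac12|\mu(y)|^2\le D(P_{B|Y=y}\|P_B)\le\Lambda(y).$$

With the density $\ell(y)=2^{-n}e^{-\sum_l|y_l|}$ we have $\Lambda(y)\le\sum_l|y_l|+\log(\ell(y)/p(y))$. Markov's inequality and (5) give $\mathbb P'(\log(\ell/p)>u)\le e^{(n-u)/2}$. Therefore $\mathbb E'\Lambda^2\le Kn^2$.

For fixed $y$ and uniform $B$, the mean of $e^{-L_\epsilon}$ is

$$\prod_i\big(1-(1-\epsilon)^2\mu_i^2\big)^{-1}\le e^{|\mu|^2/\epsilon}\le e^{2\Lambda/\epsilon}.$$

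The density of $\mathbb P'$ is at most $P_B(b)p(y)e^{\Lambda(y)}$. It follows that $\mathbb E'\exp(-L_\epsilon-(1+2/\epsilon)\Lambda)\le1$, and hence $\mathbb E'(L_\epsilon)_-^2\le Kn^2/\epsilon^2$.

Nonnegativity of relative entropy gives $R'\ge\mathbb E'L_\epsilon$ and

$$\mathbb E'\iota\ge I'(B;Y)+\frac n2\Big(1+\log\frac1\gamma-\frac1\gamma\Big)\ge I'(B;Y)-n(1-\gamma).$$

By concavity $L_\epsilon\ge(1-\epsilon)L_0$, which is at least $(1-\epsilon)\iota-\epsilon n$ outside $\mathcal B$. On $\mathcal B$ we use the two second-moment bounds. The result is

$$T'=I'(B;Y)-R'\le n\Big[\epsilon(C+1)+c+K\epsilon^{-1}\mathbb P'(\mathcal B)^{1/2}\Big].$$

Choose $\epsilon$ small and then $c$ small. By (6), the claim follows.

### C. The Shaping Term

Let $M(\gamma)$ be the MMSE of $X$ given $\sqrt\gamma X+Z$. The I-MMSE relation [12] gives

$$S=\frac12\int_0^1\big(n\rho_\gamma-M(\gamma)\big)\,d\gamma,\tag{7}$$

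and the integrand is nonnegative.

Take also $c\le\kappa/4$. For $\gamma$ as in (4), Theorem 3 applied to $\sqrt\gamma X$ gives $\gamma M(\gamma)\le n(\rho-\kappa/2)$. In particular $M(\gamma)\le n$, so

$$M(\gamma)\le n(\rho-\kappa/2)+n(1-\gamma)\le n\rho_\gamma-\kappa n/4 .$$

Integrating over the interval in (4) proves the lower bound of Theorem 1, after decreasing $c$.

For Theorem 2 there are two cases. If $T>\min\{cn,n^{3/4}\}$, then $T$ is already at least a constant times $\sqrt{n\log n}$. Otherwise Theorem 1 gives such a bound for $S$.

## IV. Rotated-Hypercube Inputs

A hypercube has no cross term, but its shaping term is $nD_*$. We recover most of this loss by letting additional bits choose its orientation.

Let $\sqrt n\le s\le nD_*$ and $k=\lfloor(nD_*-s)/\log2\rfloor$. The label consists of $k$ bits that form an index $J$, and $n$ further bits $B'$. The input is

$$X=\sqrt P\,O_JB',$$

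where $O_1,\dots,O_{2^k}$ are orthogonal matrices. We first draw them independently from the Haar measure.

For $y\in\mathbb R^n$ write $g(y)=\sum_lg(y_l)$, and put $g_a=g(O_a^{\mathsf T}Y)$. The posterior probability of $J=a$ is proportional to $e^{g_a}$. The variable $g_J$ is a sum of $n$ independent copies of a variable with mean $D_*$, variance $V_*$, and finite exponential moments near zero.

We use one known fact [18, Sec. III-B]. If the input is uniform on the sphere of radius $\sqrt{nP}$, then the output density is at most $K_0$ times the density of $N(0,(1+P)\mathbf I)$, with $K_0$ independent of $n$. It suffices to know this for large $n$, since the ratio is bounded for each fixed $n$. For $a\ne J$ it gives

$$\mathbb E[e^{g_a}\mid Y,J,O_J]\le K_0 .\tag{8}$$

### A. The Shaping Term

Since $I(B';Y|J)=n(C-D_*)$, we have $S\le s+\log2+H(J|Y)$. By (8) and Jensen's inequality, the average of $H(J|Y)$ over the matrices is at most

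$$\mathbb E\log\big(1+K_02^ke^{-g_J}\big)\le\log(1+K_0)+\mathbb E(nD_*-g_J)_+\le K\sqrt n.\tag{9}$$

### B. The Cross Term

Let $p_e$ be the error probability of the best estimate of $J$. Comparing the $g_a$ with the threshold $k\log2+u$ shows that the average of $p_e$ is at most

$$\mathbb P(g_J\le nD_*-s+u)+K_0e^{-u}.\tag{10}$$

Fix matrices for which $H(J|Y)$ and $p_e$ are at most twice the bounds (9) and (10).

Given $(Y,J)$, the label bits are independent. Hence $T\le\sum_iI(B_i;J|Y)$. Conditioning on whether the estimate of $J$ is correct bounds each summand by $h_b(p_e)+p_e\log2$. Thus

$$S\le s+K\sqrt n,\qquad T\le Kn\big(h_b(p_e)+p_e\big).\tag{11}$$

### C. The Upper Bounds

Take $u=s/2$. Bernstein's inequality gives $p_e\le Ke^{-cs^2/n}$. By (11), $S\le Ks$ and $T\le Kne^{-cs^2/n}$.

Given $T_0\le n/4$, let $s$ be a sufficiently large constant times $\sqrt{n\log(n/T_0)}$. If $s\le nD_*$, the construction has $T\le T_0$. Otherwise we use a single hypercube, for which $T=0$ and $S=nD_*<s$. This completes the proof of Theorem 1.

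Next fix $\delta>0$, and take $s=(1+2\delta)\sqrt{V_*n\log n}$ and $u=\delta\sqrt{V_*n\log n}$. The Chernoff bound gives $p_e\le n^{-(1+\delta)^2/2+o(1)}$, so $T=o(\sqrt n)$. Since $\delta$ is arbitrary, (11) completes the proof of Theorem 2.

For comparison, a block code whose whole label is decoded with error probability $n^{-1/2}$ must back off from capacity by $(1+o(1))\sqrt{Vn\log n}$ [10]. Here $V=P(P+2)/(2(1+P)^2)$ is the channel dispersion. As $P\to0$,

$$g(y)=-\frac{P^2}{12}(y^4-6y^2+3)+O\big(P^3(1+y^6)\big)$$

with an absolute implied constant. Hence $V_*\sim P^4/6$, whereas $V\sim P$. At low SNR, leaving most bits undecided gives a much smaller constant.

## V. Conclusions

For independent equiprobable label bits and any fixed SNR, we have determined the order of the tradeoff between the shaping term and a small bitwise cross term. The best $n$-dimensional constellation misses capacity by $\Theta(\sqrt{(\log n)/n})$ per dimension under independent demapping, and unions of rotated hypercubes attain this order. We have not determined the leading constant, because Theorem 3 is proved by contradiction. Biased or dependent label bits are not covered.

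## Appendix

We suppose that Theorem 3 is false, so that some sequence of inputs has $T+F=o(n)$. Here $o(n)$ denotes a quantity whose ratio to $n$ tends to zero along the sequence. The dimensions need not tend to infinity.

Parts A–D replace this sequence by a more regular one. Part E shows that its posterior bit means vary essentially only where they are close to zero. Part F shows that they are almost affine in the noise. Part G deduces that $P\le\log(1+P)$, which is false.

### A. Basic Identities

We allow an input to depend on a *state* known at both ends. Given the state, the label is uniform on some cube. The power constraint holds on average, and $X$ is bounded. The state is silently included in every conditioning, and all functions may depend on it. Parts A–C hold in this generality.

Write

$$\mu=\mathbb E[B|Y],\quad v_i=1-\mu_i^2,\quad\Gamma={\rm Cov}(B|Y),\quad\Sigma={\rm Cov}(X|Y),\quad\Xi={\rm Cov}(B,X|Y).$$

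The $m\times n$ matrix $\Xi$ has rows $\Xi_i$. By Bayes' formula it is the Jacobian of $y\mapsto\mu(y)$. With $d(x)=\log2-h_b(\frac{1+x}2)\ge x^2/2$ we have $R=\sum_i\mathbb Ed(\mu_i)$, so

$$\mathbb E|\mu|^2\le2nC.\tag{12}$$

Let $Y_\gamma=\gamma X+Z_\gamma$, where $Z_\gamma$ is a standard Brownian motion and $Y_1=Y$. Reveal each bit independently with probability $t$, and let $U_t$ consist of the revealed positions and values. Superscripts, as in $U_t^i$, list positions that are withheld. Put

$$\Phi(\gamma,t)=I(B;Y_\gamma|U_t),\qquad M(\gamma,t)=\mathbb E\big|X-\mathbb E[X|Y_\gamma,U_t]\big|^2\le n\rho_\gamma .$$

The derivatives in $\gamma$ are [12], [19]

$$\partial_\gamma\Phi=M/2,\qquad-\partial_\gamma M=\mathbb E\|{\rm Cov}(X|Y_\gamma,U_t)\|^2 .\tag{13}$$

Differentiating one revealing probability at a time, as in [14], gives

$$\begin{aligned}
-\partial_t\Phi&=R(\gamma,t):=\sum_iI(B_i;Y_\gamma|U_t^i),\\
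\partial_tR(\gamma,t)&=\sum_{i\ne l}I(B_i;B_l|Y_\gamma,U_t^{il}),\\
-\partial_tM&=\sum_i\mathbb E\frac{|{\rm Cov}(B_i,X|Y_\gamma,U_t^i)|^2}{{\rm Var}(B_i|Y_\gamma,U_t^i)} .
\end{aligned}\tag{14}$$

In particular $\Phi$ is concave in $t$. The function $R(1,t)-R$ is nonnegative and nondecreasing, and its integral over $[0,1]$ is $T$. Hence

$$\sum_iI(B_i;U_t^i|Y)=R(1,t)-R\le\frac T{1-t}.\tag{15}$$

If $\mathcal H$ is the set of unrevealed positions, the chain rule gives

$$\mathbb E\,D\Big(P_{B_{\mathcal H}|Y,U_t}\Big\|\prod_{i\in\mathcal H}P_{B_i|Y}\Big)\le T.\tag{16}$$

Finally, (13) implies $-\partial_\gamma M\ge M^2/n$. For $\gamma\le1$ this gives $M(\gamma,t)\ge nx/(1-(1-\gamma)x)$, where $x=M(1,t)/n\le\rho$. The right side is convex in $x$ and equals $n\rho_\gamma$ at $x=\rho$. Therefore

$$M(\gamma,t)\ge n\rho_\gamma-\frac{n\rho-M(1,t)}{(1-(1-\gamma)\rho)^2}.\tag{17}$$

### B. Proof of Two Coupling Inequalities

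**Lemma 1.** *If $(B',Y)$ has the same law as $(B,Y)$ and $X'=f(B')$, then $\mathbb E|X-X'|^2\le8I(B';Y|B)$.*

*Proof.* Put $Z'=Y-X'$. Then $X'-X=\mathbb E[Z|B,B']-\mathbb E[Z'|B,B']$. A distribution with mean $a$ has relative entropy at least $|a|^2/2$ from $N(0,\mathbf I)$. Hence

$$\mathbb E\big|\mathbb E[Z|B,B']\big|^2\le2I(Z;B,B')=2I(B';Y|B).$$

The same bound holds for $Z'$, because $I(B;Y|B')=I(B';Y|B)$. ∎

The next lemma says that, when $T$ is small, a small amount of side information cannot move the estimate of $X$ much.

**Lemma 2.** *For any random variable $W$ and any $\delta\in(0,1]$,*

$$\mathbb E\big|\mathbb E[X|Y,W]-\mathbb E[X|Y]\big|^2\le K\Big(\delta n+\frac{T+I(W;B|Y)}\delta\Big).$$

*Proof.* Given $(Y,W)$, we generate $B\sim P_{B|Y,W}$ and $B'\sim P_{B|Y}$ one position at a time. Let $\alpha_i$ and $\beta_i$ be the laws of their $i$th bits given their respective pasts. With probability $1-\delta$ use a maximal coupling of $\alpha_i$ and $\beta_i$, and otherwise sample independently. Given the past and $B_i=b$, the probability that $B_i'\ne b$ is

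$$\pi_b=(1-\delta)\big(1-\beta_i(b)/\alpha_i(b)\big)_++\delta\beta_i(-b).$$

Compare this joint law with the one in which $B$ is uniform and each bit is flipped independently with probability $\delta/2$. The chain rule gives

$$I(B,B';Y)\le I(B;Y,W)+\sum_i\mathbb E\Delta_i,\qquad\Delta_i=\sum_b\alpha_i(b)D(\pi_b\|\delta/2),$$

where the last divergence is between Bernoulli laws.

Bound it by $(4/\delta)(\pi_b-\delta/2)^2$, and use $(x-y)_+^2/x\le4(\sqrt x-\sqrt y)^2$. This gives

$$\begin{aligned}
\Delta_i&\le\frac{32}\delta\sum_b\Big(\sqrt{\alpha_i(b)}-\sqrt{\beta_i(b)}\Big)^2+8\delta\big(\beta_i(1)-\tfrac12\big)^2\\
&\le\frac{64}\delta\big[D(\alpha_i\|P_{B_i|Y})+D(\beta_i\|P_{B_i|Y})\big]+4\delta D(\beta_i\|P_{B_i}).
\end{aligned}$$

The second line uses the triangle inequality for Hellinger distance, the bound of its square by relative entropy, and Pinsker's inequality.

The expected sums of the three divergences are $T+I(W;B|Y)$, $T$ and $I(B;Y)\le nC$. Hence

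$$I(B';Y|B)\le129\big(T+I(W;B|Y)\big)/\delta+4\delta nC .$$

Since $\mathbb E[X-X'|Y,W]=\mathbb E[X|Y,W]-\mathbb E[X|Y]$, Lemma 1 finishes the proof. ∎

### C. Proof That the MMSE Is Linear in the Revealed Fraction

**Lemma 3.** *If $T+F=o(n)$, then uniformly in $\gamma,t\in[0,1]$,*

$$\Phi(1,t)=(1-t)nC+o(n),\tag{18}$$

$$\int_\gamma^1M(x,t)\,dx\le(1-t)n\int_\gamma^1\rho_x\,dx+o(n),\tag{19}$$

$$M(1,t)=(1-t)n\rho+o(n).\tag{20}$$

*Proof.* Concavity and $\Phi(\gamma,1)=0$ give $\Phi(\gamma,t)\ge(1-t)\Phi(\gamma,0)$. The tangent at $t=0$ gives $\Phi(1,t)\le(1-t)\Phi(1,0)+T$. By (17) and (13), $\Phi(1,0)=nC-o(n)$. This proves (18).

Subtracting the two bounds gives, for every $\gamma\ge0$,

$$\Phi(\gamma,t)-\Phi(1,t)\ge(1-t)\big[\Phi(\gamma,0)-\Phi(1,0)\big]-T.\tag{21}$$

For $\gamma\le1$ this yields (19). Since $M$ is nonincreasing in $\gamma$, letting $\gamma\uparrow1$ slowly yields the upper bound in (20).

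For $\gamma=1+\eta$, (21) gives $M(1,t)\ge(1-t)M(1+\eta,0)-2T/\eta$. Apply Lemma 2 with $W=Y_{1+\eta}-Y_1$ and $\delta=\sqrt\eta$. Since $I(W;B|Y)\le\eta nP/2$, it gives $M(1+\eta,0)\ge n\rho-K\sqrt\eta\,n-o(n)$. Letting $\eta\downarrow0$ slowly proves (20). ∎

### D. Proof That the Sequence Can Be Regularized

For $\epsilon\ge0$ put $\mathcal E_\epsilon=\sum_i\mathbb E\big[|\Xi_i|^2/(v_i+\epsilon)\big]$.

**Lemma 4.** *If Theorem 3 is false, there is a sequence of inputs with state that has $T+F=o(n)$ and the following properties.*

*(a) $\mathcal E_0\le n\rho+o(n)$. For each $\epsilon\in(0,1]$, $\mathcal E_\epsilon\ge n\rho-\omega(\epsilon)n-o(n)$, where $\omega(\epsilon)\to0$ as $\epsilon\to0$.*

*(b) There is a matrix $\Xi^\circ(Y)$ with $\|\Xi^\circ\|_{\rm op}\le\sqrt\rho$ and $\mathbb E\|\Xi-\Xi^\circ\|^2=o(n)$.*

*(c) There is a vector $x^\circ(Y)$ such that the following holds for each fixed $L$. If $u_i$, $i\in\mathcal I$, are unit vectors determined by $Y$ and $\sum_iu_iu_i^{\mathsf T}\preceq L\mathbf I$, then*

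$$\mathbb E\sum_{i\in\mathcal I}\int_0^1\Big|\mathbb E\big[e^{js\langle u_i,X-x^\circ\rangle}\big|Y\big]-e^{-\rho s^2/2}\Big|^2ds=o(n).$$

*Proof.* Start with a sequence that has $T+F=o(n)$. Let $\eta\to0$ and $\tau=\exp(-\eta^{-3})$. Choose $\eta$ to decrease so slowly that $T$, $F$ and the errors in Lemma 3 are eventually at most $\tau^2n$.

Draw $t$ uniformly from $[\tau,2\tau]$. Independently draw $\gamma$ with density $2(\gamma-1+\eta)/\eta^2$ on $[1-\eta,1]$, so that

$$\mathbb E\varphi(\gamma)=\frac2{\eta^2}\int_{1-\eta}^1\int_x^1\varphi(y)\,dy\,dx\tag{22}$$

for integrable $\varphi$.

The new input is $\sqrt\gamma X$. Its state is $(\gamma,t,U_t)$, its label consists of the unrevealed bits, and its output is $Y_\gamma/\sqrt\gamma$. In this proof $\Phi$, $M$, $R(\cdot,\cdot)$ and $T$ refer to the old input, while $\Gamma$, $\Sigma$, $\Xi$ and $\mathcal E_\epsilon$ refer to the new one.

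*The cross and estimation terms.* By (17) and (20), for $\gamma$ and $t$ in the above ranges,

$$M(\gamma,t)\ge n\rho_\gamma-(1+O(\eta))\,t\rho n.\tag{23}$$

The new estimation term is therefore $O(\eta n)$. By concavity, (18) and (23),

$$\begin{aligned}
\tau R(\gamma,\tau)&\ge\Phi(\gamma,0)-\Phi(\gamma,\tau)\\
&=\Phi(1,0)-\Phi(1,\tau)-\frac12\int_\gamma^1[M(x,0)-M(x,\tau)]\,dx\\
&\ge\tau n\big(C-O(\eta)\big).
\end{aligned}$$

Also $(1-t)R(\gamma,t)\le\Phi(\gamma,t)\le nC$. Hence $R(\gamma,t)=nC+O(\eta n)$ for $t\in[\tau,2\tau]$. The new cross term is $\mathbb E[\Phi(\gamma,t)-(1-t)R(\gamma,t)]=O(\eta n)$.

By Pinsker's inequality, the squared covariance of two signs is at most twice their mutual information. Thus (14) also gives

$$\mathbb E\|\Gamma-{\rm diag}\,\Gamma\|^2\le2\,\mathbb E\,\partial_tR(\gamma,t)=O(\eta n/\tau).\tag{24}$$

*Property (a).* By (14), $\mathcal E_0\le\mathbb E[M(\gamma,\tau)-M(\gamma,2\tau)]/\tau$. By (19) and (22), $\mathbb EM(\gamma,\tau)\le(1-\tau)n\mathbb E\rho_\gamma+2\tau^2n/\eta$. Together with (23), this gives $\mathcal E_0\le n\rho+O(\eta n)$.

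For the lower bound, obtain $\tilde B$ by multiplying the old bits by independent signs with mean $(1+\epsilon)^{-1/2}$. For fixed $t$, let

$$\Psi(\gamma)=I(\tilde B;Y_\gamma|U_t)-\sum_iI(\tilde B_i;Y_\gamma|U_t).$$

This is the total correlation of $\tilde B$ given $(Y_\gamma,U_t)$. Hence $\Psi\ge0$, and $\Psi(1)\le T$ by (16) and data processing. By (22), $\mathbb E\Psi'(\gamma)\le2T/\eta$.

The I-MMSE relation gives

$$2\Psi'=M-\tilde M-\mathbb E\sum_{i\in\mathcal H}\frac{|{\rm Cov}(B_i,X|Y_\gamma,U_t)|^2}{{\rm Var}(B_i|Y_\gamma,U_t)+\epsilon},$$

where $\tilde M$ is the MMSE of $X$ given $(Y_\gamma,U_t,\tilde B)$. Consequently $\mathcal E_\epsilon\ge n\rho-\mathbb E\tilde M-o(n)$.

Monotonicity of the MMSE gives $\tilde M\le(2/\gamma)I(B;Y_1|\tilde B)$. In terms of the old posterior means,

$$I(B;Y_1|\tilde B)=I(B;Y_1)-I(\tilde B;Y_1)\le T+\sum_i\mathbb E\Big[d(\mu_i)-d\big(\mu_i/\sqrt{1+\epsilon}\big)\Big].$$

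The function $d(x)/x^2$ extends to a positive continuous function on $[-1,1]$. So the last sum is at most $nC$ times a factor that tends to zero with $\epsilon$. This proves (a).

*Property (b).* By (13), (22), (19), (20) and $\partial_\gamma\rho_\gamma=-\rho_\gamma^2$,

$$\mathbb E\|\Sigma/\gamma\|^2=\frac2{\eta^2}\,\mathbb E\int_{1-\eta}^1[M(x,t)-M(1,t)]\,dx\le n\mathbb E\rho_\gamma^2+O(\tau n).$$

By (23), $\mathbb E[\rho_\gamma{\rm tr}(\Sigma/\gamma)]\ge n\mathbb E\rho_\gamma^2-O(\tau n)$. Hence $\mathbb E\|\Sigma/\gamma-\rho_\gamma\mathbf I\|^2=O(\tau n)$. Since $\gamma\rho_\gamma\le\rho$, we obtain the first of the bounds

$$\mathbb E\|(\Sigma-\rho\mathbf I)_+\|^2=O(\tau n),\qquad\mathbb E\|(\Gamma-\mathbf I)_+\|^2=O(\eta n/\tau).\tag{25}$$

The second follows from (24), because ${\rm diag}\,\Gamma\preceq\mathbf I$.

Write $\Gamma^{1/2}=\Gamma_0+\Gamma_1$ and $\Sigma^{1/2}=\Sigma_0+\Sigma_1$, where

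$$\Gamma_1=(\Gamma^{1/2}-\mathbf I)_+,\qquad\Sigma_1=(\Sigma^{1/2}-\sqrt\rho\,\mathbf I)_+ .$$

By (25), $\mathbb E\|\Sigma_1\|^2=O(\tau n)$.

To bound $\Gamma_1$, fix the state and the output $y$ of the new input. Under $Q_y$, Hoeffding's lemma gives $\mathbb Ee^{\langle w,B-\mu\rangle}\le e^{|w|^2/2}$. Averaging over $w\sim N(0,\Pi)$, where $0\preceq\Pi\prec\mathbf I$, gives

$$\mathbb E_{Q_y}\exp\big(\tfrac12\langle B-\mu,\Pi(B-\mu)\rangle\big)\le\det(\mathbf I-\Pi)^{-1/2}.$$

Let $\Pi$ act as $1-1/\lambda$ on each eigenvector of $\Gamma$ with eigenvalue $\lambda>1$, and as zero on the others. The variational formula for relative entropy yields

$$D(P_{B|Y=y}\|Q_y)\ge\tfrac12\sum_{\lambda>1}(\lambda-1-\log\lambda)\ge\tfrac12\|\Gamma_1\|^2 .$$

Thus $\mathbb E\|\Gamma_1\|^2=O(\eta n)$.

A cross-covariance factors as $\Xi=\Gamma^{1/2}\Omega\Sigma^{1/2}$ with $\|\Omega\|_{\rm op}\le1$. Put $\Xi^\circ=\Gamma_0\Omega\Sigma_0$. Then $\|\Xi^\circ\|_{\rm op}\le\sqrt\rho$, and

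$$\|\Xi-\Xi^\circ\|\le\|\Gamma_1\|+\|\Sigma_1\|+\|\Gamma_1\Omega\Sigma_1\|.$$

For the last term,

$$\|\Gamma_1\Omega\Sigma_1\|^2\le\|\Gamma_1^2\|\,\|\Sigma_1^2\|\le\|(\Gamma-\mathbf I)_+\|\,\|(\Sigma-\rho\mathbf I)_+\|.$$

By (25) its expectation is $O(\sqrt\eta\,n)$. This proves (b).

*Property (c).* By the power constraint and (18),

$$\mathbb ED\big(P_{Y_1|U_t}\big\|N(0,(1+P)\mathbf I)\big)\le nC-\Phi(1,t)=O(\tau n).$$

Given $Y_1$, the vector $Y_\gamma$ has law $N(\gamma Y_1,\gamma(1-\gamma)\mathbf I)$, independently of the input. The same bound therefore holds for the divergence of the pair $(Y_\gamma,Y_1)$ from its law under a Gaussian input.

By the chain rule, the conditional law given $(Y_\gamma,U_t)$ of

$$\frac{Y_1-Y_\gamma}{1-\gamma}-\rho_\gamma Y_\gamma=(X-\rho_\gamma Y_\gamma)+\frac{Z_1-Z_\gamma}{1-\gamma}\tag{26}$$

has expected divergence $O(\tau n)$ from $N(0,\sigma^2\mathbf I)$, where $\sigma^2=\rho_\gamma+1/(1-\gamma)$.

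Talagrand's inequality [16] states that a law at divergence $D$ from $N(0,\sigma^2\mathbf I)$ can be coupled to it with mean-square distance at most $2\sigma^2D$. Project this coupling on the $u_i$. At any argument in $[0,1]$, the squared differences between the resulting characteristic functions sum to at most $2L\sigma^2D$.

The last term of (26) is independent Gaussian noise. When $1-\gamma\ge\eta^2$, dividing by its characteristic function multiplies this sum by at most $e^{1/\eta^2}$. The expected total is then $O(L\tau\eta^{-2}e^{1/\eta^2}n)=o(n)$. The event $1-\gamma<\eta^2$ has probability at most $2\eta$, and it contributes $o(n)$ because $|\mathcal I|\le Ln$.

Since $\gamma\rho_\gamma=\rho+O(\eta)$, property (c) holds with $x^\circ=\sqrt\gamma\rho_\gamma Y_\gamma$. ∎

From now on all notation refers to the sequence of Lemma 4. Lemma 3 applies to it, with a fresh revealing of bits.

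### E. Proof That Only Small Posterior Means Contribute

**Lemma 5.** *For every $\zeta>0$, $\ \sum_i\mathbb E\big[|\Xi_i|^2\,1\{|\mu_i|>\zeta\}\big]=o(n)$.*

*Proof.* Cramér's theorem [17] states that if a sum of two independent real variables is Gaussian, then each is Gaussian or constant. We need the following consequence.

For each $\lambda\in(0,1)$ there is $\kappa_\lambda>0$ such that

$$I(\beta;\chi)+\mathbb E(\xi-\chi-a\beta)^2+\int_0^1\big|\mathbb Ee^{js\xi}-e^{-\rho s^2/2}\big|^2ds\ge\kappa_\lambda\tag{27}$$

whenever $\xi,\chi$ are real random variables, $\beta$ is a sign with variance at least $\lambda$, and $\lambda/2\le a\le1/\lambda$.

Indeed, suppose that the left side tends to zero. The integral term makes the laws of $\xi$ tight, by Lévy's truncation inequality. Every limit has the characteristic function of $N(0,\rho)$ near zero, and hence equals $N(0,\rho)$. Along a subsequence, $(\xi,\chi,\beta,a)$ converges in law. In the limit $\xi=\chi+a\beta$, with $\chi$ and $\beta$ independent and $a\beta$ taking two values. This contradicts Cramér's theorem.

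Now fix $\epsilon,\delta\in(0,1/2)$. Let $U=(t,U_t)$, with $t$ uniform on $[1-2\delta,1-\delta]$. Let $\mu_i',v_i',\Xi_i'$ be defined as $\mu_i,v_i,\Xi_i$, but conditionally on $(Y,U^i)$. By (15), Pinsker's inequality, (14) and (20),

$$\sum_i\mathbb E(\mu_i'-\mu_i)^2=o(n),\qquad\sum_i\mathbb E\frac{|\Xi_i'|^2}{v_i'}=n\rho+o(n).\tag{28}$$

Put $a_i=\Xi_i^\circ/(v_i+\epsilon)$ and $e=X-\mathbb E[X|Y]$. We have $\mathbb E[v_i'|Y]\le v_i$ and

$$\Xi_i-\mathbb E[\Xi_i'|Y]=\mathbb E[(\mu_i'-\mu_i)e\,|\,Y].$$

By (b), $\sum_i\langle a_i,e\rangle^2\le|e|^2/\epsilon^2$. The Cauchy–Schwarz inequality and (28) then give $\sum_i\mathbb E\langle\Xi_i-\Xi_i',a_i\rangle=o(n)$. Expanding the square and using (28), (b) and (a), we obtain

$$\sum_i\mathbb E\,v_i'\Big|\frac{\Xi_i'}{v_i'}-a_i\Big|^2\le n\rho-\mathcal E_\epsilon+o(n)\le\omega(\epsilon)n+o(n).\tag{29}$$

Since $B_i$ takes two values, $\mathbb E[X|Y,U^i,B_i]$ is affine in $B_i$, with slope $\Xi_i'/v_i'$. Therefore

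$$X=\bar X_i+B_ia_i+r_i+N_i,$$

where

$$\bar X_i=\mathbb E[X|Y,U^i]-\mu_i'a_i,\quad r_i=(B_i-\mu_i')\Big(\frac{\Xi_i'}{v_i'}-a_i\Big),\quad N_i=X-\mathbb E[X|Y,U^i,B_i].$$

The left side of (29) equals $\sum_i\mathbb E|r_i|^2$.

Let $\mathcal I=\{i:|\Xi_i^\circ|\ge\lambda,\ v_i\ge\lambda\}$ and $u_i=\Xi_i^\circ/|\Xi_i^\circ|$. By (b), $\sum_{\mathcal I}u_iu_i^{\mathsf T}\preceq\lambda^{-2}\mathbf I$, and $\langle u_i,a_i\rangle=|a_i|\in[\lambda/2,1/\lambda]$. The observation $(U^i,B_i)$ is at least as informative as $U$, so (20) gives

$$\mathbb E\sum_{\mathcal I}\langle u_i,N_i\rangle^2\le\lambda^{-2}\,\mathbb E\big|X-\mathbb E[X|Y,U]\big|^2\le2\delta n/\lambda^2+o(n).$$

Apply (27) conditionally on $Y$, for each $i\in\mathcal I$, with

$$\beta=B_i,\qquad a=|a_i|,\qquad\xi=\langle u_i,X-x^\circ\rangle,\qquad\chi=\langle u_i,\bar X_i-x^\circ\rangle .$$

The information terms sum to $o(n)$ by (15), and the integrals sum to $o(n)$ by (c). Hence

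$$\kappa_\lambda\,\mathbb E|\mathcal I|\le2\omega(\epsilon)n+4\delta n/\lambda^2+o(n).$$

The set $\mathcal I$ does not depend on $\epsilon$ or $\delta$. Therefore $\mathbb E|\mathcal I|=o(n)$.

Return to the sum in the lemma. Positions with $v_i<\lambda$ contribute at most $\lambda\mathcal E_0$. By (12), the expected number of positions with $|\mu_i|>\zeta$ is at most $2nC/\zeta^2$. The whole sum is thus at most

$$\lambda\mathcal E_0+2\mathbb E\|\Xi-\Xi^\circ\|^2+4\lambda^2nC/\zeta^2+2\mathbb E|\mathcal I| .$$

Since $\lambda$ is arbitrary, the lemma follows. ∎

### F. Proof That the Posterior Means Are Almost Affine

Put $\theta=\mathbb E[\mu|B]$ and $A(B)=\mathbb E[\Xi|B]$.

**Lemma 6.** *$\mathbb E\|\Xi\|^2=n\rho+o(n)$ and $\mathbb E\|\Xi-A(B)\|^2=o(n)$.*

*Proof.* We first show that

$$\mathbb E|\mu-\theta|^2\ge n\rho-o(n).\tag{30}$$

Fix $\delta,\epsilon,\lambda\in(0,1/2)$ and put $U=U_{1-\delta}$. Draw $B'$ from $P_{B|Y,U}$, conditionally independently of $B$. By (20) and Lemma 1,

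$$2\delta n\rho-o(n)\le\mathbb E|X-X'|^2\le8I(B';Y|B).\tag{31}$$

If the unrevealed bits were instead redrawn from $Q_Y$, then $B'$ would have a product law given $(B,Y)$. By (16) and convexity of relative entropy, the total correlation of the actual $B'$ given $(B,Y)$ is therefore at most $T$. Hence

$$I(B';Y|B)\le T+\sum_iI(B_i';Y|B).\tag{32}$$

Given $(B,Y)$, bit $i$ is flipped with probability $p_i=\delta(1-B_i\tilde\mu_i)/2$, where $\tilde\mu_i=\mathbb E\big[\mathbb E[B_i|Y,U^i]\,\big|\,B,Y\big]$. By (15), $\mathbb E|\tilde\mu-\mu|^2=o(n)$.

The number $q_i=\delta(1-(1-\epsilon)B_i\theta_i)/2$ depends only on $B$, so $I(B_i';Y|B)\le\mathbb ED(p_i\|q_i)$. Let $\mathcal J=\{i:\max(|\tilde\mu_i|,|\theta_i|)>\lambda\}$. Taylor's formula outside $\mathcal J$, and the $\chi^2$ bound on $\mathcal J$, give

$$D(p_i\|q_i)\le\frac{\delta\,(\tilde\mu_i-(1-\epsilon)\theta_i)^2}{1-\delta}\times\begin{cases}1/(4(1-\lambda)),&i\notin\mathcal J,\\[2pt]1/(2\epsilon),&i\in\mathcal J.\end{cases}\tag{33}$$

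To control $\mathcal J$, write $\mu$ as its coordinatewise clipping to $[-\zeta,\zeta]$ plus a remainder. By Lemma 5, the Jacobian of the remainder has mean-square norm $o(n)$. By the Gaussian Poincaré inequality, the expected variance of the remainder given $B$ is also $o(n)$.

Thus $\tilde\mu-\theta$ is a vector with entries bounded by $2\zeta$, plus a vector with mean-square norm $o(n)$. By (12), $\mathbb E|\mathcal J|=O(n/\lambda^2)$. Since $\zeta$ is arbitrary,

$$\mathbb E\sum_{\mathcal J}(\tilde\mu_i-\theta_i)^2=o(n).$$

Combining this with (31)–(33) and $\mathbb E|\theta|^2\le2nC$ gives

$$n\rho\le\frac{\mathbb E|\mu-\theta|^2}{(1-\delta)(1-\lambda)}+O(\epsilon n)+o(n).$$

This proves (30).

Given $B$, expand $\mu(X+Z)$ in Hermite polynomials of $Z$. Let $w_k$ be the expected squared norm of the part of degree $k$. By (30) and (a),

$$n\rho-o(n)\le\sum_{k\ge1}w_k\le\sum_{k\ge1}kw_k=\mathbb E\|\Xi\|^2\le\mathcal E_0\le n\rho+o(n).$$

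This gives the first assertion. The second follows from

$$\mathbb E\|\Xi-A(B)\|^2=\sum_{k\ge2}kw_k\le2\sum_{k\ge1}(k-1)w_k=o(n).\qquad∎$$

### G. Proof of $T+F\ge\kappa n$

Define a stationary Markov chain $B^{(0)}=B,B^{(1)},\dots$ as follows. In each step, send the current label through a fresh copy of the channel and sample a new label from the posterior. The chain is independent of $Z$.

By Lemma 6, both $A(B^{(k)})$ and $A(B^{(k+1)})$ are within mean-square distance $o(n)$ of $\Xi$ evaluated at the intermediate output. Put $A^\circ(B)=\mathbb E[\Xi^\circ|B]$, so that $\|A^\circ\|_{\rm op}\le\sqrt\rho$. By (b) and the triangle inequality, for every fixed $N$,

$$\max_{k\le N}\mathbb E\|A^\circ(B^{(k)})-A(B)\|^2=o(n).\tag{34}$$

Let $I_k=I(B^{(k)};B)$. Sampling from the posterior given $Y$ extends the chain by one step backwards, so $I(B^{(k)};Y)\ge I_{k+1}$. Consequently

$$I(B^{(k)};B|Y)=I_k-I(B^{(k)};Y)\le I_k-I_{k+1}.$$

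Since $I_1\le nC$, there is $k\in\{1,\dots,N\}$ for which $W=B^{(k)}$ satisfies $I(W;B|Y)\le nC/N$. Lemma 2 with $\delta=N^{-1/2}$ then gives

$$\mathbb E\big|\mathbb E[Z|Y,W]\big|^2=n-\mathbb E\big|X-\mathbb E[X|Y,W]\big|^2\le n(1-\rho)+\frac{Kn}{\sqrt N}+o(n).\tag{35}$$

Consider the vector $H=A^\circ(W)^{\mathsf T}\mu(Y)$. By (12), $\mathbb E|H|^2\le2\rho nC$. The noise $Z$ is independent of $(B,W)$. Gaussian integration by parts, (34) and Lemma 6 therefore give

$$\mathbb E\langle H,Z\rangle=\mathbb E\,{\rm tr}\big(A^\circ(W)^{\mathsf T}A(B)\big)=n\rho+o(n).$$

On the other hand, $H$ is a function of $(Y,W)$, so $\mathbb E\langle H,Z\rangle=\mathbb E\langle H,\mathbb E[Z|Y,W]\rangle$. Apply the Cauchy–Schwarz inequality and (35), pass to the limit along the sequence, and then let $N\to\infty$. We obtain

$$\rho^2\le2\rho C(1-\rho).$$

Since $\rho/(1-\rho)=P$, this says that $P\le\log(1+P)$, which is false for $P>0$. Theorem 3 follows. ∎
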